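# Lower Bounds from Every Nearby Starting Point for an Adaptive Levenberg–Marquardt Method under the Local Error Bound Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far the convergence theory of the adaptive nonmonotone Levenberg–Marquardt (LM) method of Han and Rui can be improved. We assume a Lipschitzian error bound, a bounded $v$-Hölder Jacobian, and an LM parameter with exponent $\delta\in(2v,2+2v)$. Let $q=(1+v)(1+v-\delta/2)$. We construct a system on which an LM step with a fixed multiplier produces a residual comparable to $\|F(x)\|^q$ at every point $x$ near the solution set. For $q>1$, the known order $q$ is therefore exact from every nearby non-solution. For $q<1$, the solution set repels the unsafeguarded method. For each $q<1$ we construct a second system, depending on the parameters of the algorithm, on which the nonmonotone method needs $\Theta(\varepsilon^{-a})$ iterations from every nearby non-solution, with $a>0$. The monotone method needs only $O(\log(1/\varepsilon))$. The threshold $q=1$ is sharp, and in an explicit range below it, $a$ can be taken arbitrarily close to the largest possible value $2(1-q)$.

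**Keywords:** Levenberg–Marquardt method; nonlinear equations; local error bound; nonmonotone technique; lower bound

## 1. Introduction

Consider the system of nonlinear equations

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, with Jacobian $J$ and nonempty solution set $X^*$. Writing $F_k=F(x_k)$ and $J_k=J(x_k)$, the Levenberg–Marquardt (LM) method [1,2] uses the trial step

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k. \tag{2}$$

Fast convergence does not require a nonsingular Jacobian. When $J$ is Lipschitz continuous, Yamashita and Fukushima [3] and Fan and Yuan [4] obtained quadratic rates from the local error bound

$$c\cdot\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma \tag{3}$$

with $\gamma=1$; see the survey [5]. Ahookhosh et al. [6], Wang and Fan [7], and Symoens et al. [8] allowed $\gamma\in(0,1]$ and a Jacobian that is Hölder continuous with exponent $v\in(0,1]$.

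Much of this literature concerns the choice of $\lambda_k$. Fan [9] introduced a multiplier $\mu_k$ controlled by a trust region ratio. Amini et al. [10] combined such a multiplier with the nonmonotone rule of Grippo et al. [11], and Zeng and Zhou [12] analysed the resulting method under Hölderian assumptions. Han and Rui [13] proposed the nonmonotone ALLM algorithm, in which $\lambda_k$ is comparable to $\mu_k\|F_k\|^\delta$ near $X^*$. They allow $\delta\in[1,2]$, and their experiments favour $\delta=2$. For $\gamma=1$ and $\delta>2v$, the order in their Theorem 2 is

$$q=(1+v)\Big(1+v-\frac\delta2\Big). \tag{4}$$

This gives a rate only when $q>1$. For $\gamma=1$, the later result [8, Theorem 1] has the same restriction.

Lower bounds for such methods are usually obtained by interpolating data along one prescribed sequence of iterates [14]. Toint [15] showed that the data in examples of this kind can be varied. One slow sequence, however, leaves open a better theorem for generic or random starting points. We rule this out by constructing systems that are slow from every point of a neighbourhood of $X^*$, other than the solutions themselves. For $2v<\delta<2+2v$ we prove the following.

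- There is a system on which every such run has order exactly $q$ if $q>1$, and no such run is superlinear if $q\le1$. If $q<1$, its solution set repels the LM iteration without a ratio test (Theorem 2).
- If $q<1$, there is a system, depending on the parameters of the algorithm, on which every such nonmonotone run needs polynomially many iterations in $1/\varepsilon$ (Theorem 3).

Both systems have bounded $v$-Hölder Jacobians and satisfy (3) near $X^*$ for every $\gamma\in(0,1]$. Their dimensions depend on the parameters. For comparison, Theorem 1 shows that under (3) with $\gamma=1$, convergence is at least R-linear if $q\ge1$ or if the method is monotone.

The second result contrasts with the linear rates known for the rule of [11] under strong convexity [16] or a Kurdyka–Łojasiewicz inequality with exponent $1/2$ [17,18]. In our examples $\|F\|^2$ satisfies that inequality near $X^*$. The cited results also tie the decrease and the gradient to the step length, which the ratio test does not do.

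Our constructions adapt two ideas from geometry. We use the spirals of Nash [19] to prescribe $J^TJ$. We use a superposition of circular motions, as in the quasi-helices of Kahane [20] and the embeddings of Assouad [21], to make $X^*$ bend almost equally at all of its points.

Section 2 states the algorithm and proves upper bounds. Section 3 proves the lower bounds. Section 4 evaluates them for particular exponents, and Section 5 concludes.

## 2. The Adaptive LM Algorithm and Its Upper Bounds

Fix $\theta\in[0,1]$ and $\delta>0$, and put

$$\omega(\rho)=\theta\frac{\rho^\delta}{1+\rho^\delta}+(1-\theta)\min\{\rho^\delta,\rho^{-\delta}\}.$$

**Algorithm 1** (ALLM algorithm [13]).

*Step 1.* Choose $x_0$, an integer $N_0\ge0$, $\mu_0\ge m>0$, $\varepsilon\ge0$, and $0<p_0\le p_1\le p_2<1$. Set $k=0$.

*Step 2.* Stop if $\|J_k^TF_k\|\le\varepsilon$. Otherwise compute $d_k$ from (2) with $\lambda_k=\mu_k\omega(\|F_k\|)$.

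*Step 3.* With $F_{l(k)}=\max_{0\le j\le\min\{N_0,k\}}\|F_{k-j}\|$, compute

$$Pred_k=\|F_k\|^2-\|F_k+J_kd_k\|^2,\qquad \hat r_k=\frac{F_{l(k)}^2-\|F(x_k+d_k)\|^2}{Pred_k}.$$

*Step 4.* Set $x_{k+1}=x_k+d_k$ if $\hat r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise.

*Step 5.* Set $\mu_{k+1}=4\mu_k$ if $\hat r_k<p_1$, $\mu_{k+1}=\mu_k$ if $p_1\le\hat r_k\le p_2$, and $\mu_{k+1}=\max\{\mu_k/4,m\}$ if $\hat r_k>p_2$. Increase $k$ and return to Step 2.

The choice $N_0=0$ gives the monotone method. Convergence rates refer to $\varepsilon=0$. For $\varepsilon>0$, we denote the stopping index by $k_\varepsilon$.

**Assumption 1.** (a) *$J$ is bounded and Hölder continuous with exponent $v\in(0,1]$ on $\mathbb R^n$.*

(b) *$X^*\ne\emptyset$, and (3) holds on $\mathbb R^n$ with $\gamma=1$.*

This implies Assumptions 1 and 2 of [13] for every $\gamma\in(0,1]$. Throughout Sections 2 and 3,

$$2v<\delta<2+2v,\qquad \alpha=1+v,\qquad s=\alpha-\frac\delta2\in(0,1),\qquad q=\alpha s.$$

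For a point $x$ and a multiplier $\mu$, let $\rho=\|F(x)\|$, let $d$ be the LM step with $\lambda=\mu\omega(\rho)$, and let $\rho^+=\|F(x+d)\|$. We write $\rho_k=\|F_k\|$. Positive constants $c,C$, and the estimates denoted by $O$, $o$ and $\asymp$, are uniform in $x$, $\mu$ and $k$.

A *nearby start* is any $x_0$ with $0<\|F(x_0)\|\le\rho_*$, where $\rho_*\in(0,1)$ is a sufficiently small constant independent of $x_0$ and $\varepsilon$. Since $F$ is Lipschitz continuous, this includes all non-solutions within a fixed distance of $X^*$.

The sequence $F_{l(k)}$ is nonincreasing, so $\rho_k\le\rho_0$. Since $Pred_k\le\rho_k^2\le F_{l(k)}^2$, we also have

$$\|F(x_k+d_k)\|^2<(1-p_2)\rho_k^2\quad\Longrightarrow\quad\hat r_k>p_2. \tag{5}$$

The first lemma uses the comparison argument of [3].

**Lemma 1.** *Under Assumption 1, if $\rho>0$ is small and $m\le\mu\le\rho^{2s-2}$, then*

$$\|F+Jd\|^2+\lambda\|d\|^2\le C\rho^{2\alpha},\qquad \rho^+\le C\mu^{-\alpha/2}\rho^q,\qquad \|J^TF\|\asymp\rho. \tag{6}$$

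**Proof.** Let $\bar x$ be a solution nearest to $x$. Then $\|\bar x-x\|\le C\rho$ and $\|F+J(\bar x-x)\|\le C\rho^\alpha$. Also $\mu\rho^\delta/2\le\lambda\le\mu\rho^\delta\le\rho^{2v}$. The step minimizes $\|F+Jd\|^2+\lambda\|d\|^2$, so comparison with $\bar x-x$ gives the first estimate.

It follows that $\|d\|\le C\mu^{-1/2}\rho^s$. The second estimate follows from $\rho^+\le\|F+Jd\|+C\|d\|^\alpha$ and $\rho\le\mu^{-1/2}\rho^s$. The third follows from $F^TJ(x-\bar x)\ge\rho^2-C\rho^{2+v}$ and the boundedness of $J$. □

**Lemma 2.** *Let $q\le1$ and $\beta,c_0,C_0>0$. Suppose that $\rho^+\le C_0\mu^{-\beta}\rho^q$ whenever $\rho>0$ is small, $\mu\ge m$, and $\mu^\beta\le c_0\rho^{q-\alpha}$. Then, from every nearby start, these conditions on $(\rho_k,\mu_k)$ hold at every step, and $\mu_k^\beta\rho_k^{1-q}\le C$.*

**Proof.** Put $\xi_k=\mu_k^\beta\rho_k^{1-q}$. The hypothesis says that the trial residual is at most $C_0\rho_k/\xi_k$ if $\xi_k\le c_0\rho_k^{-v}$. Let

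$$\xi_*=2C_0/\sqrt{1-p_2},\qquad \bar\xi=\max\{\mu_0^\beta,4^\beta\xi_*\},$$

and take $\rho_*$ so small that $\bar\xi\le c_0\rho_*^{-v}$. We have $\xi_0\le\bar\xi$. Suppose that $\xi_k\le\bar\xi$.

If $\xi_k\ge\xi_*$, then (5) applies. Neither $\rho_k$ nor $\mu_k$ increases, so $\xi_{k+1}\le\xi_k$. If $\xi_k<\xi_*$, then

$$\xi_{k+1}\le4^\beta\xi_k\max\{1,C_0/\xi_k\}^{1-q}\le4^\beta\xi_*.$$

Hence $\xi_k\le\bar\xi$ for all $k$. □

**Theorem 1.** *Under Assumption 1, the following hold from every nearby start.*

(1) *If $q>1$, then $\hat r_k>p_2$ and $\rho_{k+1}\le C\rho_k^q$ at every step.*

(2) *If $q=1$, or if $q<1$ and $N_0=0$, then $\rho_k\to0$ at least R-linearly, and $k_\varepsilon=O(\log(1/\varepsilon))$.*

(3) *If $q<1$, then $k_\varepsilon=O(\varepsilon^{-2(1-q)})$.*

**Proof.** Part (1), which is the rate in [13], follows by induction from (5) and (6), with $\mu_k\le\mu_0$.

Let $q\le1$. Lemma 2 with $\beta=\alpha/2$ shows that $\mu_k\le\rho_k^{2s-2}$, so (6) holds at every step. In particular, $Pred_k\ge\rho_k^2/2$. Let $\tilde\rho_j$ be the residual after $j$ accepted steps, and let $M_j$ be the largest $\tilde\rho_i^2$ with $\max\{0,j-N_0\}\le i\le j$. Then

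$$\tilde\rho_{j+1}^2\le M_j-\tfrac12p_0\tilde\rho_j^2,\qquad \tilde\rho_{j+1}\le C\tilde\rho_j^q. \tag{7}$$

Thus $M_j$ is nonincreasing. Put $Z_i=M_{i(N_0+1)}$. Before termination we have $\tilde\rho_j\ge c\varepsilon$. Applying (7) to the step that attains $Z_{i+1}$ gives

$$Z_{i+1}\le Z_i-c\max\{Z_{i+1}^{1/q},\varepsilon^2\}. \tag{8}$$

A rejection multiplies $\mu_k$ by $4$, and an acceptance divides it by at most $4$. If $j$ of the first $k$ steps are accepted and $\rho_k>0$, then

$$4^{k-2j}\mu_0\le\mu_k\le\rho_k^{-2}. \tag{9}$$

In part (2), $\tilde\rho_j$ decays geometrically by (7) or (8). By (9), either $j\ge k/4$ or $\rho_k\le\mu_0^{-1/2}2^{-k/2}$. This proves (2).

In part (3), (8) shows that an interval $[Z,2Z]$ contains at most $1+CZ^{1-1/q}$ of the $Z_i$, and that $[0,\varepsilon^{2q}]$ contains at most $1+C\varepsilon^{2q-2}$. Summing over dyadic $Z\in[\varepsilon^{2q},1]$ gives $O(\varepsilon^{2q-2})$ accepted steps. By (9), the total number of steps has the same bound. □

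## 3. Convergence Rate from Every Nearby Start

We first construct the solution set. We then add equations that make the LM step slide along it by a prescribed distance.

Call $h\in C^1(\mathbb R,\mathbb R^N)$ *admissible* if $\|h'\|\equiv1$ and $h'$ is $v$-Hölder continuous. Put

$$R_h(y,u)=h(y+u)-h(y)-uh'(y),\qquad 
\sigma=\begin{cases}v(1-v),&v<1,\\ 1,&v=1.\end{cases}$$

**Lemma 3.** *The following hold uniformly for $y\in\mathbb R$ and small $u>0$.*

(1) *There is an admissible curve with $\|R_h(y,u)\|\asymp u^\alpha$.*

(2) *For each $\eta\in(0,1)$, there are an admissible curve and a positive $C^1$ function $P$ such that*

$$\|R_h(y,u)\|=P(u)+O(u^{\alpha+\sigma}),\qquad P(u)\le Cu^\alpha,\qquad P'(u)\ge cu^{v+\eta}. \tag{10}$$

**Proof.** Let $f(u)=(1-\cos u)^2+(u-\sin u)^2$. Then $f'(u)=2u(1-\cos u)\ge0$ for $u\ge0$. On $[0,1]$ we have $f'(u)\ge u^3/2$ and $f(u)\ge u^4/8$. If $v=1$, both parts hold with $h(y)=(\cos y,\sin y)$ and $P=\sqrt f$. We now assume $v<1$.

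*Construction.* Take scales with $\ell_1\le1/2$ and $0<\ell_{j+1}\le\ell_j/2$, and an integer $K\ge1$. Split $\mathbb R^{2K+1}$ orthogonally into $K$ planes and the span of a unit vector $b_0$. Let $c_j(y)$ be the vector $(\cos(y/\ell_j),\sin(y/\ell_j))$ in plane number $j\bmod K$. Define

$$B_j=c_jb_0^T-b_0c_j^T,\qquad E_j=\exp(\ell_j^vB_j),\qquad Q=E_1E_2E_3\cdots.$$

The matrices $E_j(y)$ are orthogonal and satisfy $\|E_j-I\|\le\ell_j^v$, so the product converges uniformly. Let $h(y)=\int_0^yQ(y')b_0\,dy'$. Then $\|h'\|\equiv1$. Until the scales are chosen, all constants depend only on $v$.

Let $|y'-y|\le u$ and $g_j=\ell_j^v\min\{1,u/\ell_j\}$. Summing geometric series gives $\sum_jg_j\le Cu^v$. We have $\ell_j^v\|B_j(y')-B_j(y)\|\le2g_j$, and the exponential series gives

$$E_j(y')-E_j(y)=\ell_j^v\big(B_j(y')-B_j(y)\big)+O(\ell_j^vg_j).$$

Moreover,

$$Q(y')-Q(y)=\sum_jE_1(y)\cdots E_{j-1}(y)\,\big[E_j(y')-E_j(y)\big]\,E_{j+1}(y')E_{j+2}(y')\cdots. \tag{11}$$

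This is $O(u^v)$, so $h$ is admissible.

*The remainder.* Choose $0<\ell_-\le u\le\ell_+\le1$ so that $W=\{j:\ell_-\le\ell_j\le\ell_+\}$ has at most $K$ elements. Put

$$\Delta=\ell_-^v+u\ell_+^{v-1}+u^v\ell_+^v.$$

Then $\sum_{j\notin W}g_j\le C\Delta$. Let $Q_0(y)$ be the product of the $E_i(y)$ with $\ell_i>\ell_+$. Any product of factors with distinct indices and $\ell_i\le\ell_+$ equals $I+O(\ell_+^v)$. Since $B_jb_0=c_j$, (11) gives

$$h'(y')-h'(y)=Q_0(y)\sum_{j\in W}\ell_j^v\big(c_j(y')-c_j(y)\big)+O(\Delta).$$

Integrate over $y'\in[y,y+u]$. The integral of the $j$th summand has squared norm $\ell_j^{2\alpha}f(u/\ell_j)\le4u^2g_j^2$. The summands with $j\in W$ lie in different planes, and $Q_0(y)$ is orthogonal. Therefore

$$\big|\,\|R_h(y,u)\|-P(u)\big|\le Cu\Delta,\qquad\text{where}\quad P(u)^2=\sum_{j\ge1}\ell_j^{2\alpha}f(u/\ell_j)\le Cu^{2\alpha}. \tag{12}$$

The derivative of the $j$th term lies in $[0,4u\ell_j^{2v}]$, so $P$ is $C^1$ for $u>0$. If $\ell_{j+1}<u\le\ell_j$, keeping only the $j$th term gives

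$$P(u)^2\ge\tfrac18\ell_j^{2\alpha-4}u^4,\qquad 2P(u)P'(u)\ge\tfrac12\ell_j^{2\alpha-4}u^3. \tag{13}$$

(1) Take $\ell_j=2^{-j}$. Then (13) gives $P(u)^2\ge u^{2\alpha}/32$. With $\ell_\pm=\Lambda^{\pm1}u$, we have

$$u\Delta=u^\alpha(\Lambda^{-v}+\Lambda^{v-1}+\Lambda^vu^v).$$

Fix $\Lambda$ large, and then take $K\ge1+2\log_2\Lambda$. For small $u$, the error in (12) is at most $P(u)/2$.

(2) Take $\ell_{j+1}=\ell_j^{1+\eta/2}$ with $\ell_1^{\eta/2}\le1/2$. Let $\ell_-=u^2$ and $\ell_+=u^{1-v}$. Then $\Delta\le3u^{v+\sigma}$, and

$$|W|\le1+\frac{\log(2/(1-v))}{\log(1+\eta/2)}.$$

Choose $K$ at least this large. In (13) we have $\ell_j\le u^{1-\eta/2}$, so $2PP'\ge u^{2\alpha-1+\eta}/2$. Together with (12), this proves (10). □

**Lemma 4.** *Let $h:\mathbb R\to\mathbb R^N$ be admissible, and let $U_1,\dots,U_L\in C^1(0,t_0]$ satisfy*

$$|U_i(t)|+t|U_i'(t)|\le Ct^s. \tag{14}$$

*Put $U(t)=\max_i|U_i(t)|$ and*

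$$V_\mu(t)=\Big(1+\sum_{i=1}^L\frac{\mu}{i+\mu}\Big)^{-1}\sum_{i=1}^L\frac{iU_i(t)}{i+\mu}. \tag{15}$$

*There is a map $F$ on $\mathbb R^{N+4L}$, independent of $\theta$ and $m$, that satisfies Assumption 1 and has the following property. Whenever $\rho>0$ is small and $m\le\mu\le\rho^{2s-2}$, there are $t>0$, $t^+\ge0$ and $Y,S\in\mathbb R$ such that*

$$\rho=t\big(1+O(t^{2v})\big),\qquad \rho^+=t^+\big(1+O((t^+)^{2v})\big), \tag{16}$$

$$t^+=\|R_h(Y,S)\|+O(t^{1+2v}),\qquad S=V_\mu(t)+O\big(t+t^{2v}U(t)/\mu\big), \tag{17}$$

*and $\|d\|\le C(t+U(t))$.*

**Proof.** *Construction.* Write $x=(y,z,w)\in\mathbb R^L\times\mathbb R^N\times\mathbb R^{3L}$, and put

$$Y=\sum_iy_i,\qquad \zeta=z-h(Y),\qquad t=\|\zeta\|.$$

The variable $w$ serves only to make the system square. Choose a smooth $\chi$ with compact support in $(1/2,2)$ and $\sum_{j\in\mathbb Z}\chi(2^jt)^2=1$ for $t>0$. Let $\mathbf e_j(\varphi)$ be $(\cos\varphi,\sin\varphi,0,0)$ for even $j$ and $(0,0,\cos\varphi,\sin\varphi)$ for odd $j$. Fix $j_0$ with $2^{1-j_0}\le\min\{t_0,1\}$, and define

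$$\Psi_i(t)=\int_0^t\frac{U_i(t')}{t'}\,dt',\qquad A_{ij}(t)=\sqrt i\;t^{\delta/2}\,2^{-js}\chi(2^jt),$$

$$\Gamma_i=\sum_{j\ge j_0}A_{ij}(t)\,\mathbf e_j\big(2^{js}(y_i+\Psi_i(t))\big),\qquad F=(\zeta,\Gamma_1,\dots,\Gamma_L).$$

Here $\Gamma_i=0$ if $t=0$ or $t\ge2^{1-j_0}$. Near any $t>0$, at most two terms of the sum are nonzero, and they lie in orthogonal planes.

*Regularity.* Regard $\Gamma=(\Gamma_1,\dots,\Gamma_L)$ as a function of $(y,\zeta)$. On the support of $A_{ij}$ we have $2^{js}\asymp t^{-s}$. Since $\delta/2+s=\alpha$, the derivatives of $A_{ij}$ of order $k=0,1,2$ are $O(t^{\alpha-k})$. By (14) and $s<1$, the derivatives of the phase of order $k=1,2$ are $O(t^{-k})$. Hence

$$\|D^k\Gamma\|\le Ct^{\alpha-k}\qquad(k=0,1,2;\ t>0). \tag{18}$$

So $\Gamma$ is $C^1$, and $D\Gamma$ is bounded and vanishes at $\zeta=0$.

Consider two points at distance $\varrho$, and let $t$ be the larger of their values of $\|\zeta\|$. If $\varrho\le t/2$, their derivatives differ by at most $Ct^{v-1}\varrho\le C\varrho^v$. Otherwise they differ by at most $Ct^v\le C\varrho^v$. The change of variables $(y,z)\mapsto(y,\zeta)$ also has a bounded $v$-Hölder derivative, so Assumption 1(a) holds.

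Finally, $X^*=\{\zeta=0\}$ and $\operatorname{dist}(x,X^*)\le t\le\|F(x)\|$, which gives Assumption 1(b). Let $t^+$ be the value of $t$ at $x+d$. Then (16) follows from (18) with $k=0$.

*The step.* The $w$-component of $d$ is zero. Write $d=(u,d_z,0)$, and put

$$S=\sum_iu_i,\qquad b=h'(Y),\qquad e=d_z-Sb,\qquad \tau=\zeta^Te/t.$$

The vectors $\mathbf e_j$ and $\mathbf e_j'$ are orthonormal, and $\sum_j2^{2js}A_{ij}^2=it^\delta$ for small $t$. Therefore $\|F+Jd\|^2+\lambda\|d\|^2$ equals

$$\|\zeta+e\|^2+\sum_{i,j}(A_{ij}+A_{ij}'\tau)^2+\sum_iit^\delta\Big(u_i+U_i\frac\tau t\Big)^2+\lambda\big(\|u\|^2+\|e+Sb\|^2\big). \tag{19}$$

The step minimizes (19) over $(u,e)$. By Lemma 1, each term is $O(t^{2\alpha})$ at the minimizer. The coefficients $A_{ij}'$, $t^{\delta/2}U_i/t$ and $\sqrt\lambda$ are all $O(t^v)$. Stationarity in $e$ thus gives

$$\zeta+e=O(t^{1+2v}),\qquad \tau/t=-1+O(t^{2v}). \tag{20}$$

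Write $\lambda=\tilde\mu t^\delta$. By (16) and $\delta>2v$, we have $\tilde\mu=\mu(1+O(t^{2v}))$. Since $\|b\|=1$, stationarity in $u_i$ gives

$$u_i=-\frac\tau t\,\frac{iU_i}{i+\tilde\mu}-\frac{\tilde\mu}{i+\tilde\mu}\,(S+b^Te). \tag{21}$$

Sum over $i$, solve for $S$, and use (20) and $\|e\|=O(t)$. This gives the formula for $S$ in (17), and then (21) gives the bound on $\|d\|$. The value of $\zeta$ at $x+d$ is exactly $\zeta+e-R_h(Y,S)$, so (20) gives the formula for $t^+$. □

The phases do not appear in (19). This is why the same estimate holds at every point near $X^*$.

**Theorem 2.** *There is a map $F$ satisfying Assumption 1, depending only on $v$ and $\delta$, with the following property. For every $\theta\in[0,1]$ and $m>0$, there is $c_1>0$ such that*

$$\rho^+\asymp\mu^{-\alpha}\rho^q \tag{22}$$

*at every point with $\rho>0$ sufficiently small and for every $\mu\in[m,c_1\rho^{s-1}]$. Consequently:*

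(1) *If $q>1$, then Algorithm 1 satisfies $\rho_{k+1}\asymp\rho_k^q$ for all $k$, from every nearby start.*

(2) *If $q\le1$, then Algorithm 1 satisfies $\rho_{k+1}\ge c\rho_k$ for all $k$, from every nearby start.*

(3) *If $q<1$ and $M\ge m$, then $\rho^+\ge2\rho$ at every point with $\rho$ sufficiently small and for every $\mu\in[m,M]$. Hence the iteration $x_{k+1}=x_k+d_k$ with $\mu_k\in[m,M]$ cannot converge to a solution unless an iterate lies in $X^*$.*

**Proof.** Apply Lemma 4 with the curve of Lemma 3(1), $L=1$, and $U_1(t)=t^s$. Then $V_\mu=t^s/(1+2\mu)\asymp t^s/\mu$. If $c_1$ and $\rho$ are small, the error in the formula for $S$ is at most $V_\mu/2$. Thus $S\asymp t^s/\mu$ and $S\ge ct$. It follows that $\|R_h(Y,S)\|\asymp\mu^{-\alpha}t^q$. This quantity is at least $ct^\alpha$, so it dominates $t^{1+2v}$. Now (16) and (17) give (22).

In case (1), Theorem 1 shows that every step is accepted and $m\le\mu_k\le\mu_0$, so (22) applies. In case (2), Lemma 2 with $\beta=\alpha$ shows that (22) applies at every step and that $\mu_k^{-\alpha}\rho_k^q\ge c\rho_k$. A rejected step leaves $\rho_k$ unchanged. Part (3) follows directly from (22). □

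For the next theorem we prescribe different steps for different multipliers. At $\mu=4m$ the residual falls sharply. At $\mu=m$ it rises almost to its previous value, and the nonmonotone test accepts the rise. A second rise is rejected, which returns the multiplier to $4m$.

**Theorem 3.** *Let $q<1$ and*

$$0<a<\min\{2(1-q),\ \sigma/3\}. \tag{23}$$

*Given $\mu_0$, $m$ and $p_2$, there is a map $F$ satisfying Assumption 1 with the following property. For every $N_0\ge1$, all allowed $\theta,p_0,p_1$, and every nearby start, the iterates of Algorithm 1 converge to a solution, and*

$$ck^{-1/a}\le\rho_k\le Ck^{-1/a+1/2},\qquad k_\varepsilon\asymp\varepsilon^{-a}$$

*for all large $k$ and all small $\varepsilon>0$. How large $k$ and how small $\varepsilon$ must be may depend on $x_0$.*

**Proof.** *Choice of exponents.* Put $r=1-a/2$. Then $q<r<1$. Since $\sigma\le v$, we have $r>1-v/6\ge5/6$, and hence $r^2/\alpha>1/3$. Also $r/\alpha\ge1-7v/6$ and $1-1/\alpha\ge v/2>3a/2$. These facts give

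$$\frac r\alpha>s,\qquad 2v+\frac r\alpha>1,\qquad \frac{r\sigma}\alpha>\frac ar,\qquad 1-\frac1{r\alpha}>\frac ar. \tag{24}$$

Take $h$ and $P$ from Lemma 3(2). We choose $\eta>0$ so small that the terms of order $\eta$ in the exponents below preserve the strict inequalities (24).

*Choice of the map.* Let

$$\mathcal M=\{m,4m\}\cup\{4^{-j}\mu_0:\ j=0,1,2,\dots,\ 4^{-j}\mu_0>m\},\qquad L=|\mathcal M|.$$

With $\kappa=\frac12\sqrt{1-p_2}$, define the target residuals

$$\Phi_m(t)=t^r(1-2t^a),\qquad \Phi_{4m}(t)=t^{1/r},\qquad \Phi_\mu(t)=\kappa t\quad\text{for all other }\mu\in\mathcal M.$$

For small $t$, each satisfies $t^{1/r}\le\Phi_\mu\le t^r$ and $t|\Phi_\mu'|\le C\Phi_\mu$.

The Cauchy matrix $\big(1/(i+\mu)\big)_{\mu\in\mathcal M,\,1\le i\le L}$ is invertible. We can therefore choose $U_1,\dots,U_L$ in (15) so that

$$V_\mu=P^{-1}\circ\Phi_\mu\qquad(\mu\in\mathcal M).$$

Each $U_i$ is a linear combination of these functions with constant coefficients.

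By (10), $cu^{\alpha+\eta}\le P(u)\le Cu^\alpha$. Using also $V_\mu'=\Phi_\mu'/P'(V_\mu)$, we obtain

$$V_\mu\ge c\Phi_\mu^{1/\alpha},\qquad V_\mu+t|V_\mu'|\le C\Phi_\mu^{(1-\eta)/\alpha}\le Ct^{r(1-\eta)/\alpha}. \tag{25}$$

The first inequality in (24) now gives (14). Let $F$ be the map of Lemma 4.

*One step.* Let $\mu\in\mathcal M$. By (17), (25) and the second inequality in (24), $S=V_\mu+O(t)$. Since $r\alpha>1$, (25) also gives $t=o(V_\mu)$. From $\|\partial_uR_h(Y,u)\|\le C|u|^v$, (10) and (17), we obtain

$$t^+=\Phi_\mu(t)+O\big(V_\mu^{\alpha+\sigma}+tV_\mu^v\big).$$

By (25), the relative error is at most

$$C\big(\Phi_\mu^{\sigma/\alpha-2\eta}+t\,\Phi_\mu^{-1/\alpha-\eta}\big)\le C\big(t^{r(\sigma/\alpha-2\eta)}+t^{1-(1/\alpha+\eta)/r}\big).$$

This is $o(t^{a/r})$ by the last two inequalities in (24). Passing from $t,t^+$ to $\rho,\rho^+$ by (16) adds a relative error $O(t^{2vr})$, and $2vr>r\sigma/\alpha>a/r$. Hence, uniformly in $x$ as $\rho\to0$,

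$$\rho^+=\Phi_\mu(\rho)\big(1+o(\rho^{a/r})\big)\qquad(\mu\in\mathcal M). \tag{26}$$

*The initial steps.* Take any nearby start. While $\mu_k\notin\{m,4m\}$, (26) and (5) show that the residual is multiplied by $\kappa+o(1)$ and that $\mu_{k+1}=\max\{\mu_k/4,m\}\in\mathcal M$. After at most $L$ steps, $\mu_k\in\{m,4m\}$ and $\rho_k\asymp\rho_0$.

If $\mu_k=m$ at this point, the trial residual is comparable to $\rho_0^r$ and exceeds $\rho_0$. That step is rejected, and the multiplier becomes $4m$. In either case we reach an iterate with multiplier $4m$ and residual $T_0\asymp\rho_0$.

*The cycle.* We show by induction on $j$ that the rest of the run consists of cycles of three steps. Suppose that cycle $j$ starts at index $k$, with $\mu_k=4m$ and $\rho_k=T_j$.

(i) By (26) and (5), step $k$ is accepted, $\mu_{k+1}=m$, and

$$\rho_{k+1}=T_j^{1/r}\big(1+o(T_j^{a/r})\big).$$

(ii) By (26), the trial residual at step $k+1$ is

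$$T_{j+1}:=\rho_{k+1}^r\big(1-(2+o(1))\rho_{k+1}^a\big)=T_j\big(1-(2+o(1))T_j^{a/r}\big). \tag{27}$$

Since $N_0\ge1$, we have $F_{l(k+1)}\ge T_j$. Since $2+a/r=2/r$,

$$\hat r_{k+1}\ge\frac{T_j^2-T_{j+1}^2}{\rho_{k+1}^2}=4+o(1)>p_2.$$

The step is accepted, $\rho_{k+2}=T_{j+1}$, and $\mu_{k+2}=m$.

(iii) By (27), $T_i/2\le T_{i+1}\le T_i$ for $i\le j$. Together with $\rho_0\le CT_0$, this gives $F_{l(k+2)}\le C2^{N_0}T_j$. The trial residual at step $k+2$ is $(1+o(1))T_j^r$, which is larger if $\rho_*$ is small. The step is rejected, so $\rho_{k+3}=T_{j+1}$ and $\mu_{k+3}=4m$. This completes the induction.

*The rate.* By (27), $T_j\to0$ and $T_{j+1}^{-a/r}-T_j^{-a/r}\to2a/r$. Thus the largest and smallest residuals in cycle $j$ are asymptotic to

$$(2aj/r)^{-r/a}\qquad\text{and}\qquad(2aj/r)^{-1/a},$$

respectively. Since $r/a=1/a-1/2$ and $\|J_k^TF_k\|\asymp\rho_k$, the bounds on $\rho_k$ and $k_\varepsilon$ follow.

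Finally, Lemma 4 and (25) give $\|d_k\|\le C\rho_k^{r(1-\eta)/\alpha}$. This is summable, because $r^2/\alpha>1/3>a$ and $\eta$ is small. Hence $x_k$ converges, and its limit is a solution. □

By Theorem 1(2), the monotone method converges at least R-linearly on this same map from every nearby start. Theorem 1 also shows that Theorem 3 cannot hold for $q\ge1$, or with any $a>2(1-q)$.

## 4. Examples

**Example 1.** For $\delta=2$, we have $q=v(1+v)$. Under Assumption 1, sublinear convergence from every nearby start is therefore possible exactly when $N_0\ge1$ and $v<(\sqrt5-1)/2$. For $3/5\le v<(\sqrt5-1)/2$, the minimum in (23) is $2(1-q)$. In this range the exponent of Theorem 1(3) cannot be lowered, even by choosing the most favourable nearby start.

For $\delta=1$, the threshold is $v=(\sqrt{17}-3)/4$. Table 1 lists some values. It includes $v=1/2$ and $v=1/3$, the Hölder exponents of test Functions 3 and 4 in [13]. The entries describe our maps and make no claim about those test functions.

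**Table 1.** Upper bounds under Assumption 1, and lower bounds that hold from every nearby start ($N_0\ge1$).

| $\delta$ | $v$ | $q$ | Guaranteed by Theorem 1 | Attained in Theorem 2 or 3 |
|---|---|---|---|---|
| 1 | 1/3 | 10/9 | order at least $10/9$ | order exactly $10/9$ |
| 1 | 1/4 | 15/16 | $O(\varepsilon^{-1/8})$ | $\Theta(\varepsilon^{-a})$, any $0<a<1/16$ |
| 2 | 3/5 | 24/25 | $O(\varepsilon^{-2/25})$ | $\Theta(\varepsilon^{-a})$, any $0<a<2/25$ |
| 2 | 1/2 | 3/4 | $O(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-a})$, any $0<a<1/12$ |
| 2 | 1/3 | 4/9 | $O(\varepsilon^{-10/9})$ | $\Theta(\varepsilon^{-a})$, any $0<a<2/27$ |

**Example 2.** Let $v=1$ and $2<\delta<4$, so that $q=4-\delta$. For $\delta>3$, Theorem 2 gives a system in $\mathbb R^6$ with a Lipschitz Jacobian and a global error bound whose solution set repels the LM iteration with $\lambda_k=\|F_k\|^\delta$. For $3<\delta\le19/6$, the exponent in Theorem 3 can be taken arbitrarily close to the upper bound $2(\delta-3)$.

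**Example 3.** The remaining range in [13] is $1\le\delta\le2v$, where the order for $\gamma=1$ is $1+v$. Here a scalar equation suffices. Let $F(x)=x+x|x|^v$ near $0$. For small $x>0$ and any $\lambda\ge0$,

$$x+d\ge x-\frac{F(x)}{J(x)}=\frac{vx^{1+v}}{J(x)}.$$

The case $x<0$ is symmetric, so no nearby start gives an order above $1+v$.

## 5. Conclusions

Under a Lipschitzian error bound and a bounded $v$-Hölder Jacobian, the superlinear orders of Han and Rui cannot be improved by excluding exceptional starting points. For $2v<\delta<2+2v$, the number $q$ decides what can happen on a whole neighbourhood of the solution set. If $q<1$, there are systems on which the unsafeguarded LM iteration is repelled, and systems on which the nonmonotone algorithm is sublinear from every nearby start. The monotone algorithm remains at least R-linear.

The results concern exact arithmetic and specially constructed maps, and the map in Theorem 3 depends on $\mu_0$, $m$ and $p_2$. When $2(1-q)>\sigma/3$, we have not determined the largest exponent that can occur from every nearby start.
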